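\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Gaussian regression with outliers: trading reliable for unreliable data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression with $n$ standard Gaussian features and Gaussian noise, when an adversary replaces all but a fixed fraction $\alpha$ of the observations. For small $\alpha$, known efficient methods need $n^{\mathrm{poly}(1/\alpha)}$ observations, and statistical query bounds indicate that this cannot be avoided. We show that the obstacle disappears given a reliable sample that is hidden from the adversary, even one far too small to determine the model. For any fixed $\alpha,\delta>0$, a polynomial-time algorithm uses $\delta n$ reliable and $O(n)$ unreliable observations. Its error is a constant times the noise level, so it is exact without noise. More generally, $m_0$ reliable and $O(n(n/m_0)^K)$ unreliable observations suffice, with $K=O(\alpha^{-2})$, whenever $n^{1-1/K}\ll m_0\le n$. For $\alpha\le 2/3$, we prove that statistical query algorithms face a trade-off of the same form, with exponent $\Omega(\alpha^{-2})$.
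\end{abstract}

\section{Introduction}

A classical way to fit a linear model to data $(a_i,y_i)\in\R^{n+1}$, $i\in[m]$, that contain outliers is to solve the least trimmed squares problem \cite{Rousseeuw}
\begin{equation}\label{eq:lts}\tag{LTS}
\min_{x\in\R^n,\ I\subseteq[m],\ |I|=h}\ \sum_{i\in I}(y_i-a_i^\top x)^2 .
\end{equation}
G\'omez and Neto \cite{GN} showed that convexifying its terms one at a time gives only trivial bounds, and that a strictly convex quadratic in the objective yields strong conic relaxations. They also observed \cite[\S4.4]{GN} that \emph{reliable} observations, vetted in advance, contribute such a quadratic. Reliable data are thus a computational resource as well as a statistical one.

We ask how much this resource is worth. The interesting case has fewer than $n$ reliable observations. Their Gram matrix is then singular, and they say nothing about the regression vector outside their span. One might expect $m_0$ of them merely to lower the dimension from $n$ to $n-m_0$. For Gaussian features they do much more, provided that the adversary does not see them.

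\subsection{Contaminated and reliable data}\label{sec:model}

Fix $\alpha\in(0,1)$. The vector $x^*\in\R^n$ and the noise level $\sigma\ge0$ are arbitrary and unknown. A \emph{clean} observation is a pair $(a,y)$ with
\[
a\sim N(0,I_n),\qquad y=a^\top x^*+\sigma\varepsilon,\qquad \varepsilon\sim N(0,1)\text{ independent of }a.
\]
The \emph{unreliable sample} starts as $m$ independent clean observations. An adversary who knows them and $x^*$ leaves a set $G\subseteq[m]$ with $|G|\ge\alpha m$ untouched, and replaces the features and responses of the others arbitrarily. The \emph{reliable sample} consists of $m_0$ further clean observations, independent of all the above. The algorithm receives both samples and $\alpha$.

\subsection{Contributions, outline and notation}

Our main result (Theorem~\ref{thm:main}) is a polynomial-time algorithm for this model. With probability $0.9$ it returns $\hat x$ with $\|\hat x-x^*\|\le C\sigma$, whenever $m_0\le n$ and
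\begin{equation}\label{eq:cond}
\min\{n,\ m/n\}\ \ge\ C\,(n/m_0)^K .
\end{equation}
Here $K=O(\alpha^{-2})$, and $C$ depends only on $\alpha$. In particular, $\delta n$ reliable and $O(n)$ unreliable observations suffice for every fixed $\delta>0$, even if $99\%$ of the latter are outliers. The degree of the running time does not depend on $\alpha$.

Theorem~\ref{thm:sq} is a converse for statistical query algorithms that have unrestricted access to the reliable sample. For $\alpha\le2/3$ and $\sqrt n\le m_0\le n/4$, they need the equivalent of $n^{1-o(1)}(n/m_0)^{\Omega(\alpha^{-2})}$ unreliable observations. Thus for $m=n^{1+\beta}$ with $0<\beta<1$, both bounds put the required reliable sample size at $n^{1-\Theta(\alpha^2\beta)}$. If the adversary sees the reliable sample, the lower bound becomes $n^{1+\Omega(\alpha^{-2})}$ even for $m_0=n/4$.

The two exponents agree only up to an absolute factor. Our constants are large, and we do not propose the algorithm for practical use. The converse concerns a restricted model of computation, in which our algorithm is not formulated.

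Earlier work is reviewed in \S\ref{sec:review}. The main tool is developed in \S\ref{sec:tools} and the algorithm in \S\ref{sec:alg}. The lower bounds are proved in \S\ref{sec:lower}, and \S\ref{sec:concl} concludes.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For $I\subseteq[m]$ we put $\av{f}_I=\frac1m\sum_{i\in I}f_i$, dropping the index $i$ inside the brackets. In \S\ref{sec:tools} and \S\ref{sec:alg}, the letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line.

\section{Review of efficient methods for regression with outliers}\label{sec:review}

Mixed-integer methods \cite{GN,MGM} solve regularized versions of \eqref{eq:lts} exactly, but have no polynomial guarantee when $n$ grows. Efficient methods with nearly linear sample size tolerate a limited fraction of adversarial outliers. For Gaussian features and corrupted responses, least absolute deviations works up to a fraction of about $0.239$ \cite{DMT,KP}. Filtering methods also allow corrupted features, for a sufficiently small fraction of outliers \cite{DKoS,ABCS}.

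For arbitrary $\alpha$, with outliers added to a clean sample, the algorithms of \cite{KKK,RY} output a short list of candidates using $n^{O(\alpha^{-4})}$ observations. Diakonikolas et al.\ \cite{DKPPS} proved a statistical query lower bound of $n^{\Omega(\alpha^{-1/2})}$ for this task. The combination of reliable and unreliable data is the semi-verified model of Charikar, Steinhardt and Valiant \cite{CSV}. There, a few reliable observations select a candidate from a list, so the cost of computing the list remains. We know of no earlier result in which fewer than $n$ reliable observations lower the exponent of that cost for regression.

The idea closest to ours is due to Montanari and Richard \cite{MR}, who showed that weak side information makes tensor PCA tractable. The noise in their model is independent and Gaussian. Here the moment tensors are chosen by an adversary, and the sample is too small to estimate them. The adversary can also place outliers at any number of scales, whereas the reliable sample can be split into only boundedly many parts.

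Some of our ingredients are known. Packing semidefinite programs were brought into robust estimation in \cite{CDG}. The minimax argument in Proposition~\ref{prop:clean} follows \cite{DKP}, and filters on quadratic features appear in \cite{DKKLMS,DKLPP}. The matrices in \S\ref{sec:probe} are related to principal Hessian directions \cite{Li}. Our lower bound builds on the hidden-direction constructions of \cite{DKS,DKPPS} and on a tensor moment estimate used in \cite{DKRS}.

\section{Spectral results}\label{sec:tools}

Let $v$ be the direction from a current estimate to $x^*$. Untouched observations with nearly equal residuals have nearly equal values of $v^\top a$. On some group of observations with similar residuals, a moment of $v^\top a$ must therefore differ from the Gaussian one. Its order can be as high as $\alpha^{-2}$. We reach it by using rough estimates of $v$, taken from the reliable data, for all but two of its factors. What remains is an $n\times n$ matrix.

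Let $q$ be the smallest odd integer with $q\ge(340/\alpha)^2$, and put
\[
P=4q,\qquad K=3P+3,\qquad Z=\sqrt{20/\alpha},\qquad D=1+n^2/m.
\]

\subsection{Screening the features}

Let $\theta_0=\alpha/30$, and lift each feature vector to
\[
\phi_i=\left(a_i,\ (a_ia_i^\top-I_n)/\sqrt{2D}\right)\in\R^{n+n^2}.
\]

\begin{proposition}\label{prop:clean}
There is a constant $C_1$ such that, if $n$ and $m/n$ are large enough in terms of $\alpha$, the following hold with probability at least $0.95$.
\begin{itemize}
\item[(a)] $\av{aa^\top}_G\preceq2I_n$ and $\av{\varepsilon^2}_G\le2$.
\item[(b)] $\av{|a^\top e|}_I\ge c_0\|e\|$ for all $e\in\R^n$ and all $I\subseteq G$ with $|I|\ge\alpha m/2$, where $c_0=\alpha^2/32$.
\item[(c)] Some $G'\subseteq G$ with $|G\setminus G'|\le2\theta_0m$ satisfies $\|\av{\phi\phi^\top}_{G'}\|\le C_1$ and $\|a_i\|^2\le2n$ for all $i\in G'$.
\end{itemize}
\end{proposition}

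\begin{proof}
We argue about the $m$ observations before corruption. Part (a) is standard \cite{Vershynin}. For (b), each slab $\{|a^\top e|\le\alpha/8\}$ with $\|e\|=1$ has Gaussian measure at most $\alpha/10$. By the Vapnik--Chervonenkis inequality, every such slab contains at most $\alpha m/4$ observations. At least $\alpha m/4$ members of $I$ therefore lie outside it.

For (c), we have $\E\phi\phi^\top\preceq I$ and $\E\|\phi\|^2\le n+n^2/D\le2m$. Let $M=\sup_{\|e\|\le1}\av{|\phi^\top e|}_{[m]}$. Symmetrization and contraction give $\E M\le1+2\sqrt2$, so $M\le400$ with probability $0.99$.

Let $X\succeq0$ have trace one. Averaging over $e\sim N(0,X)$ gives $\av{(\phi^\top X\phi)^{1/2}}_{[m]}\le\sqrt{\pi/2}\,M$. Hence $\phi_i^\top X\phi_i\le2\pi M^2/\theta_0^2$ for all but $\theta_0m/2$ indices. By the minimax theorem, some $w\in[0,1]^m$ with $\sum_iw_i\ge(1-\theta_0/2)m$ has $\|\av{w\phi\phi^\top}_{[m]}\|\le2\pi M^2/\theta_0^2$.

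Keep the indices in $G$ with $w_i\ge1/2$ and $\|a_i\|^2\le2n$. The first condition discards at most $\theta_0m$ indices. So does the second with high probability, since $\Pr(\|a\|^2>2n)\le2/n$.
\end{proof}

From now on we fix an unreliable sample that satisfies (a)--(c). All remaining probabilities refer to the reliable sample. Consider the semidefinite program
\begin{equation}\label{eq:sdp}
\min_{w\ge0}\ \sum_{i=1}^m\frac1{1+w_i}\qquad\text{s.t.}\qquad\frac1m\sum_{i=1}^mw_i\phi_i\phi_i^\top\preceq\frac{24C_1}{\theta_0}I .
\end{equation}
This is the program of \cite[Proposition 3]{GN}, with unit objective coefficients and lifted features. There it distributes a regularizer among the observations, and here it serves as a filter. Let $w$ be feasible and within $\theta_0m/8$ of optimal, and set
\[
S=\{i:\ w_i\ge1,\ \|a_i\|^2\le2n\},\qquad\kappa=48C_1/\theta_0 .
\]

\begin{proposition}\label{prop:screen}
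We have $|S\cap G|\ge0.9\alpha m$. For every $I\subseteq S$, all scalars $g_i$ and all vectors $k_i$ of a common dimension,
\begin{equation}\label{eq:reg}
\begin{gathered}
\av{aa^\top}_I\preceq\kappa I_n,\qquad
\|\av{ka^\top}_I\|_F^2\le\kappa\av{\|k\|^2}_I,\\
\|\av{g\,(aa^\top-I_n)}_I\|_F^2\le\kappa D\av{g^2}_I .
\end{gathered}
\end{equation}
\end{proposition}

\begin{proof}
Feasibility gives $\|\av{\phi\phi^\top}_I\|\le\kappa/2$, and hence $\|\av{g\phi}_I\|^2\le\frac\kappa2\av{g^2}_I$. This implies \eqref{eq:reg}, the second inequality row by row.

The vector $w^*=(24/\theta_0)1_{G'}$ is feasible, and so is $w'=(1-\theta_0/8)w+(\theta_0/8)w^*$. Passing from $w$ to $w'$ raises each term of the objective by at most $\theta_0/8$. If $i\in G'$ and $w_i<1$, it lowers the $i$-th term by at least $1/4$, because $w_i'\ge3$. Near-optimality leaves at most $\theta_0m$ such indices. Thus $|G\setminus S|\le3\theta_0m=0.1\alpha m$.
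\end{proof}

\subsection{Hints from reliable data}

Split the reliable sample into batches of size $b$, each used once, and put $L=n/b$. We assume $L\ge4$. Given an estimate $x$, write
\[
\Delta=x^*-x,\qquad v=\Delta/\|\Delta\|,\qquad z_i=v^\top a_i,
\]
and assume $\|\Delta\|>10\sigma$. These quantities appear only in the analysis.

The \emph{scale} $s$ is the root mean square residual of $x$ on a fresh batch. By Chebyshev's inequality, with probability $1-O(1/b)$ it is \emph{accurate}, meaning that $0.98\le s/\|\Delta\|\le1.02$.

A \emph{hint} is the vector $u=(bs)^{-1}\sum_tr_ta_t$, where $t$ runs over another fresh batch and $r_t=y_t-a_t^\top x$. The component of $a_t$ orthogonal to $v$ is independent of $(v^\top a_t,r_t)$. Therefore
\begin{equation}\label{eq:hint}
u=\rho v+\tau\xi,\qquad \rho=\frac{\sum_tr_t\,v^\top a_t}{bs},\qquad\tau^2=\frac{\sum_tr_t^2}{b^2s^2},
\end{equation}
where $\xi\sim N(0,I_n-vv^\top)$ is independent of $(\rho,\tau)$. Given an accurate scale, with probability $1-O(1/b)$ the hint is \emph{typical}, meaning that $0.9\le\rho\le1.1$ and $\tau^2\le2/b$. A hint is mostly noise, since $\|\tau\xi\|^2$ is about $L$.

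\subsection{The probe}\label{sec:probe}

For a smooth function $\varphi$ on $\R^n$ define
\[
\mathcal H[\varphi](a)=e^{\|a\|^2/2}\,\nabla^2\!\left(\varphi\,e^{-\|a\|^2/2}\right)
=\varphi\,(aa^\top-I_n)-\nabla\varphi\,a^\top-a\nabla\varphi^\top+\nabla^2\varphi ,
\]
and let $\chi(t)=t^2/(1+t^2)$. The routine $\textsc{Probe}(I,p,\Lambda)$ takes fresh hints $u_0,\dots,u_{p+1}$, forms
\[
\varphi(a)=e^{-(a^\top u_0)^2/(2\Lambda^2)}\prod_{j=1}^pa^\top u_j,\qquad\hat N=\av{\mathcal H[\varphi](a)}_I,
\]
and returns $d=\chi(\hat N)u_{p+1}$. The next result says that the noise in the hints almost cancels, whatever the outliers are.

\begin{proposition}\label{prop:probe}
Let $s$ be accurate. Let $I\subseteq S$, an even $p\in[0,P]$ and $\Lambda\in[L,2^PL]$ be chosen before the hints are drawn. With probability at least $1-CL^K(1/n+n/m)$,
\begin{equation}\label{eq:probe}
\|d-\rho\,\chi(N)v\|^2\le L^{-P}.
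\end{equation}
Here $0.9\le\rho\le1.1$ and
\begin{equation}\label{eq:N}
N=\av{f(z)(aa^\top-I_n)-f'(z)(va^\top+av^\top)+f''(z)vv^\top}_I,
\end{equation}
for functions $f_i(z)=\omega_iz^pe^{-\beta_iz^2/2}$ whose parameters satisfy, for some $\bar\omega\in[2^{-P},2^P]$,
\begin{equation}\label{eq:par}
(1-2/L)\,\bar\omega\le\omega_i\le\bar\omega,\qquad0.4\le\beta_i\Lambda^2\le1.25 .
\end{equation}
\end{proposition}

\begin{proof}
Write $u_j=\rho_jv+\tau_j\xi_j$ as in \eqref{eq:hint}, and condition on typical values of all $(\rho_j,\tau_j)$. This excludes an event of probability at most $C/b=CL/n$. Expectations below are over the $\xi_j$.

\paragraph{Pointwise bounds}
We have $\varphi(a)=\Phi(t_0,\dots,t_p)$, where $t_j=a^\top u_j$ and $\Phi(t)=e^{-t_0^2/(2\Lambda^2)}t_1\cdots t_p$. Put $\psi_j(a)=\partial_j\Phi(t_0,\dots,t_p)$. All partial derivatives of $\Phi$ of order at most three are bounded in absolute value by
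\[
Y=Ce^{-t_0^2/(4\Lambda^2)}\prod_{j=1}^p(1+|t_j|).
\]
At $a=a_i$, the $t_j$ are independent Gaussians with means $\rho_jz_i$ and variances at most $4L\le\Lambda^2$. Hence, uniformly in $z_i$,
\[
\E Y^4\le Ce^{-z_i^2/(4\Lambda^2)}(|z_i|+\Lambda)^{4p}\le CL^{4p}.
\]
Also $U=1+\sum_{j\le p}\|u_j\|$ has $\E U^8\le CL^4$. For each $\psi\in\{\varphi,\psi_0,\dots,\psi_p\}$ we get, at $a_i$,
\begin{equation}\label{eq:M}
|\psi|+\|\nabla\psi\|+\|\nabla^2\psi\|_F\le M_i:=CYU^2,\qquad\E M_i^2\le\Gamma:=CL^{2p+2}.
\end{equation}

\paragraph{Mean}
Define $f_i(z)=\E\,\Phi\big((\rho_jz+\tau_ja_i^\top\xi_j)_{j\le p}\big)$, and let $\nu_i\le4L$ be the variance of $\tau_0a_i^\top\xi_0$. A Gaussian integral shows that $f_i$ has the stated form, with
\[
\bar\omega=\rho_1\cdots\rho_p,\qquad\omega_i=\bar\omega\,(1+\nu_i/\Lambda^2)^{-1/2},\qquad\beta_i=\rho_0^2/(\Lambda^2+\nu_i).
\]
These satisfy \eqref{eq:par}. Since $\nabla\varphi=\sum_j\partial_j\Phi\,u_j$ and $\nabla^2\varphi=\sum_{j,l}\partial_{jl}\Phi\,u_ju_l^\top$,
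\[
\E\varphi(a_i)=f_i(z_i),\quad\E\nabla\varphi(a_i)=f_i'(z_i)v+e_i,\quad\E\nabla^2\varphi(a_i)=f_i''(z_i)vv^\top+E_i,
\]
where $e_i$ and $E_i$ collect the terms with a vector factor $\tau_j\xi_j$. Testing against unit vectors and using Cauchy--Schwarz gives $\|e_i\|,\|E_i\|\le C\sqrt{\Gamma/b}$. By \eqref{eq:reg},
\begin{equation}\label{eq:bias}
\|\E\hat N-N\|=\|\av{E-ea^\top-ae^\top}_I\|\le C\sqrt{\Gamma/b}.
\end{equation}

\paragraph{Variance}
Fix $r$ with $\|r\|\le1$, and put $\zeta=a^\top r$. The derivative of $\varphi$ with respect to $u_j$ in a direction $\eta$ is $(a^\top\eta)\psi$, where $\psi=\psi_j$. The product rule gives
\[
\mathcal H[(a^\top\eta)\psi]=(a^\top\eta)\mathcal H[\psi]+\eta(\nabla\psi-\psi a)^\top+(\nabla\psi-\psi a)\eta^\top .
\]
Moreover $\mathcal H[\psi]r=ga+k$, where $g=\psi\zeta-r^\top\nabla\psi$ and $k=\nabla^2\psi\,r-\psi r-\zeta\nabla\psi$. The Jacobian of $u_j\mapsto\hat Nr$ is therefore
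\[
J_j=\av{g\,(aa^\top-I_n)+ka^\top+(\nabla\psi-\psi a)r^\top}_I .
\]
The matrix $aa^\top$ appears here only in the centered form that \eqref{eq:reg} controls. This is the reason for using $\mathcal H$.

Both $|g_i|$ and $\|k_i\|$ are at most $M_i(1+|\zeta_i|)$, and $\zeta_i$ is not random. So \eqref{eq:reg} and \eqref{eq:M} give
\[
\E\|J_j\|_F^2\le CD\,\Gamma\av{(1+|\zeta|)^2}_I\le CD\,\Gamma .
\]
The Gaussian Poincar\'e inequality bounds $\E\|\hat Nr-\E\hat Nr\|^2$ by $\sum_j\tau_j^2\,\E\|J_j\|_F^2$. Together with \eqref{eq:bias},
\begin{equation}\label{eq:var}
\E\|(\hat N-N)r\|^2\le CD\,\Gamma/b .
\end{equation}

\paragraph{Resolvent}
In this paragraph $\mathrm i=\sqrt{-1}$. We have $\chi(t)=1-\mathrm{Re}\,(1+\mathrm it)^{-1}$ and
\[
(I_n+\mathrm i\hat N)^{-1}v-(I_n+\mathrm iN)^{-1}v=-\mathrm i\,(I_n+\mathrm i\hat N)^{-1}(\hat N-N)(I_n+\mathrm iN)^{-1}v .
\]
Both inverses have norm at most one, and $(I_n+\mathrm iN)^{-1}v$ is not random. Applying \eqref{eq:var} to its real and imaginary parts gives $\E\|\chi(\hat N)v-\chi(N)v\|^2\le CD\,\Gamma/b$. Since $\chi(t)\le|t|$, the bounds \eqref{eq:reg} and \eqref{eq:M} also give
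\[
\E\|\tau_{p+1}\chi(\hat N)\xi_{p+1}\|^2\le(2/b)\,\E\|\hat N\|_F^2\le CD\,\Gamma/b .
\]
Thus $\E\|d-\rho_{p+1}\chi(N)v\|^2\le CD\,\Gamma/b\le CL^{2P+3}(1/n+n/m)$. Markov's inequality completes the proof.
\end{proof}

We say that a probe \emph{succeeds} if the conclusion of Proposition~\ref{prop:probe} holds.

\section{Application to regression with outliers}\label{sec:alg}

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$, and let $K=O(\alpha^{-2})$ be as in \S\ref{sec:tools}. There is a constant $C=C(\alpha)$ with the following property. In the model of \S\ref{sec:model}, suppose that $m_0\le n$ and that \eqref{eq:cond} holds. Then, with probability at least $0.9$, the algorithm of \S\ref{sec:full} returns $\hat x$ with
\[
\|\hat x-x^*\|\le C\sigma .
\]
The algorithm solves \eqref{eq:sdp} approximately, once. It then performs a number of probes and least absolute deviation fits that depends only on $\alpha$.
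\end{theorem}

We first build a step that reduces the error by a constant factor. We then show that boundedly many steps suffice, however large $\|x^*\|/\sigma$ is.

\subsection{Removing heavy tails}

Screening bounds the second moment of the $z_i$ by a constant. A few outliers could still dominate the higher moments and steer the probes away from $v$. We remove them, gaining two moments at a time.

Let $\Lambda_p=2^{(P-p)/2}L$, $S_2=S$ and $Y_0^2=40\kappa P/\alpha$. For $p=2,4,\dots,P-2$, compute
\begin{equation}\label{eq:trim}
d=\textsc{Probe}(S_p,p,\Lambda_p),\qquad S_{p+2}=\{i\in S_p:\ |a_i^\top d|\le Y_0\}.
\end{equation}
Put $W_\Lambda(z)=e^{-z^2/(5\Lambda^2)}$. By \eqref{eq:par}, a successful probe with parameter $\Lambda$ has
\begin{equation}\label{eq:win}
W_{\Lambda/2}(z)\le e^{-\beta_iz^2/2}\le W_\Lambda(z).
\end{equation}

\begin{proposition}\label{prop:tails}
If the probes in \eqref{eq:trim} succeed, then $|S_P\cap G|\ge0.8\alpha m$ and $\av{W_L(z)z^P}_{S_P}\le C$.
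\end{proposition}

\begin{proof}
Each $d$ has norm at most $2$. By \eqref{eq:reg}, each round removes at most $4\kappa m/Y_0^2=\alpha m/(10P)$ indices, which proves the first claim.

We show by induction that $\av{W_{\Lambda_p}(z)z^p}_{S_p}\le C$. For $p=2$ this follows from \eqref{eq:reg}. Assume it for $p$, and let $N$ be the matrix \eqref{eq:N} of the corresponding probe. Put
\[
r=v-\chi(N)v=(I_n+N^2)^{-1}v,\qquad\gamma=r^\top v\in[0,1],\qquad\zeta_i=a_i^\top r,
\]
and $\Omega_i=\omega_ie^{-\beta_iz_i^2/2}$. Then $\|r\|\le1$ and $r^\top Nr\le1$. Completing the square in \eqref{eq:N} gives
\[
r^\top Nr=\av{\Omega z^{p-2}\left[(z\zeta+\gamma\beta z^2-\gamma p)^2-(\|r\|^2+\gamma^2\beta)z^2-\gamma^2p\right]}_{S_p}.
\]
By \eqref{eq:win} and the induction hypothesis, $\av{\Omega z^p}_{S_p}$ and $\av{\Omega z^{p-2}}_{S_p}$ are at most $C$. It follows that
\[
\av{\Omega z^p(\zeta+\gamma\beta z)^2}_{S_p}\le C.
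\]
Let $e=d-\rho\chi(N)v$. Then $(1+\gamma\beta_i)z_i=(\zeta_i+\gamma\beta_iz_i)+a_i^\top(d-e)/\rho$. Hence, for $i\in S_{p+2}$,
\[
z_i^2\le3(\zeta_i+\gamma\beta_iz_i)^2+4Y_0^2+4(a_i^\top e)^2 .
\]
Multiply by $\Omega_iz_i^p$ and average over $S_{p+2}$. The first two terms contribute at most $C$. Since $\Omega_iz_i^p\le CL^p$, the last contributes at most $CL^p\kappa\|e\|^2\le C$. Finally, $\Omega_i\ge cW_{\Lambda_{p+2}}(z_i)$ by \eqref{eq:par} and \eqref{eq:win}, which completes the induction.
\end{proof}

\subsection{The contraction step}

We need a polynomial with a narrow peak. Let $T_q$ be the Chebyshev polynomial of degree $q$, let $A=10\sqrt q$, and put $R(t)=T_q(t/A)/(qt/A)$. This is an even polynomial of degree $q-1$ with $R(0)^2=1$. It satisfies $R(t)^2\le\min\{1,A^2/(qt)^2\}$ for $|t|\le A$, and $R(t)^2\le(2t/A)^{2q}$ otherwise. For $g\sim N(0,1)$ and $|t_0|\le\sqrt q$, we obtain
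\begin{equation}\label{eq:peak}
\E R(g-t_0)^2\le\frac{4A}{q\sqrt{2\pi}}+\left(\frac{2(\sqrt{2q}+\sqrt q)}A\right)^{2q}\le\frac{17}{\sqrt q}\le\frac\alpha{20}.
\end{equation}
Partition $[-2Z,2Z]$ into $B$ intervals of equal length $\theta$. Choose the constant $B$ so that $R^2\ge1/2$ on $[-4\theta,4\theta]$, and let $C_0=\max\{10,Z/\theta\}$.

The routine $\textsc{Contract}(x)$ proceeds as follows.
\begin{enumerate}
\item Compute a scale $s$, and then $S_P$ by \eqref{eq:trim}.
\item For each of the $B$ intervals, form the \emph{bin} $J$ of all $i\in S_P$ for which $(y_i-a_i^\top x)/s$ lies in that interval.
\item Run $\textsc{Probe}(J,p,L)$ for every bin $J$ and every even $p\in[0,2q-4]$.
\item Return $x+s\bar d$, where $\bar d$ is the average of the outputs of step 3.
\end{enumerate}

\begin{proposition}\label{prop:contract}
There are constants $L_0$ and $c_1>0$ such that the following holds. Suppose that $L\ge L_0$, that $\|\Delta\|>C_0\sigma$, that $s$ is accurate and that all probes succeed. Then $\|\textsc{Contract}(x)-x^*\|\le(1-c_1)\|\Delta\|$.
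\end{proposition}

\begin{proof}
We find a bin on which $z$ is far from Gaussian, and show that one of its probes makes progress.

\paragraph{A bin with a peak}
Call $i\in G$ \emph{central} if $|z_i|\le Z$ and $|\varepsilon_i|\le Z$. By Proposition~\ref{prop:clean}(a), at most $0.2\alpha m$ members of $G$ are not central. So $S_P$ has at least $0.6\alpha m$ central members. Their residuals $\|\Delta\|z_i+\sigma\varepsilon_i$ are at most $2Zs$ in absolute value, so each lies in a bin. By averaging, some bin $J$ has at least $0.3\alpha(|J|+m/B)$ central members. Their values $z_i$ differ from one another by at most $(\theta s+2\sigma Z)/\|\Delta\|\le4\theta$.

Let $t_0$ be one of these values, so that $|t_0|\le Z\le\sqrt q$. Put $Q(z)=R(z-t_0)^2+R(z+t_0)^2$. This polynomial is even and nonnegative, and is at least $1/2$ on the central members of $J$. By \eqref{eq:peak}, $\E Q(g)\le\alpha/10$. For $L\ge Z^2$ we conclude that
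\[
\av{1\{z^2\le L\}\,(Q(z)-\E Q(g))}_J\ge0.15\,\alpha/B .
\]
The polynomials
\[
G_p(z)=z^{p+2}-(2p+1)z^p+p(p-1)z^{p-2},\qquad p=0,2,\dots,2q-4,
\]
form a basis of the even polynomials of degree at most $2q-2$ with Gaussian mean zero. The coefficients of $Q-\E Q(g)$ in this basis are at most $C$ in absolute value. Hence some $p$ has
\begin{equation}\label{eq:signal}
\left|\av{1\{z^2\le L\}\,G_p(z)}_J\right|\ge c .
\end{equation}

\paragraph{The probe detects the peak}
Let $N$ be the matrix \eqref{eq:N} of $\textsc{Probe}(J,p,L)$. Then
\[
v^\top Nv=\av{\omega e^{-\beta z^2/2}\left[(1+\beta)^2z^{p+2}-(2p+1)(1+\beta)z^p+p(p-1)z^{p-2}\right]}_J .
\]
Each summand differs from $\bar\omega\,1\{z^2\le L\}G_p(z)$ by at most $(C/L)W_L(z)(1+z^P)$. For $z^2\le L$ this follows from \eqref{eq:par}. For $z^2>L$ it follows from \eqref{eq:win} and $z^{p+2}\le z^P/L$. By Proposition~\ref{prop:tails} and \eqref{eq:signal}, there is a constant $c_2>0$ with $|v^\top Nv|\ge c_2$, once $L_0$ is large enough.

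Next,
\[
Nv=\av{(zf-f')\,a}_J+\av{f''-zf'-f}_J\,v .
\]
Since $2p+2\le P$, Proposition~\ref{prop:tails} and \eqref{eq:reg} give $\|Nv\|\le C_2$ for a constant $C_2$. Let $\Pi$ project onto the eigenvectors of $N$ whose eigenvalues exceed $c_2/2$ in absolute value. Then $c_2\le c_2/2+C_2\|\Pi v\|$, and so
\[
v^\top\chi(N)v\ge\chi(c_2/2)\,\frac{c_2^2}{4C_2^2}=:c_3 .
\]

\paragraph{Averaging}
By \eqref{eq:probe}, the vector $(x^*-x-s\bar d)/\|\Delta\|$ is within $2L^{-P/2}$ of the average of the vectors $v-\mu\chi(N)v$ over the probes of step 3. Here $\mu=\rho s/\|\Delta\|\in[0.8,1.2]$. For $t\in[0,1]$ we have $(1-\mu t)^2\le1-t/2$. Each of these vectors thus has norm at most $1-v^\top\chi(N)v/4\le1$. There are at most $Bq$ of them, so the relative error is at most $1-c_3/(4Bq)+2L^{-P/2}$. This is at most $1-c_3/(8Bq)$ for $L_0$ large enough.
\end{proof}

\subsection{Crossing scales with least absolute deviations}

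Each contraction consumes reliable data, so we cannot afford $\log(\|x^*\|/\sigma)$ of them. However, the adversary can place a substantial share of the outliers at only boundedly many scales. A linear program crosses the gaps between those scales.

The routine $\textsc{Fit}(x)$ computes a scale $s$ and returns a minimizer over $x'$ of
\[
\sum_{i\in I}|y_i-a_i^\top x'|,\qquad I=\{i\in S:\ |y_i-a_i^\top x|\le2Zs\}.
\]
For the analysis, let $e_i=y_i-a_i^\top x^*$ be the true residuals. Put $\theta_1=c_0^2/(16\kappa)$ and $Y_1=3Z+2\sqrt{\kappa/\theta_1}$.

\begin{proposition}\label{prop:fit}
Suppose that $\|\Delta\|>C_0\sigma$, that $s$ is accurate and that $\theta_1m\ge4$. Then there is $t\ge0$ such that $\|\textsc{Fit}(x)-x^*\|\le4t/c_0$, and at least $\theta_1m/2$ indices $i\in S$ satisfy $t\le|e_i|\le Y_1\|\Delta\|$.
\end{proposition}

\begin{proof}
The set $I$ contains all central members of $S$, so $|I\cap G|\ge0.7\alpha m$. Let $O$ consist of the $\lfloor\theta_1m\rfloor$ indices of $I$ with the largest $|e_i|$, and let $t=\max_{i\in I\setminus O}|e_i|$. Put $\delta=\textsc{Fit}(x)-x^*$. Optimality gives $\av{|e-a^\top\delta|}_I\le\av{|e|}_I$. By Proposition~\ref{prop:clean}(b), the triangle inequality and \eqref{eq:reg},
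\[
c_0\|\delta\|\le\av{|a^\top\delta|}_I\le2\av{|e|}_{I\setminus O}+2\av{|a^\top\delta|}_O\le2t+2\sqrt{\theta_1\kappa}\,\|\delta\| .
\]
Since $2\sqrt{\theta_1\kappa}=c_0/2$, the first claim follows.

For $i\in O$ we have $t\le|e_i|\le(3Z+|z_i|)\|\Delta\|$. By \eqref{eq:reg}, at most $\theta_1m/4$ indices of $S$ have $|z_i|>2\sqrt{\kappa/\theta_1}$. As $|O|\ge3\theta_1m/4$, the second claim follows.
\end{proof}

\subsection{The algorithm}\label{sec:full}

Let $n_1=\lceil2/\theta_1\rceil+1$, and choose $n_2$ with $(1-c_1)^{n_2}\cdot4Y_1/c_0<1$.
\begin{enumerate}
\item Compute $S$ from \eqref{eq:sdp}, and set $x=0$.
\item Perform $n_1$ rounds. In each round, set $x\leftarrow\textsc{Fit}(x)$ once, and then $x\leftarrow\textsc{Contract}(x)$ a total of $n_2$ times. If a scale equals zero, stop and return the current $x$.
\item Among all iterates, including the initial one, return one with the smallest root mean square residual on a fresh batch.
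\end{enumerate}
The number of batches used depends only on $\alpha$, because none of $P$, $B$, $n_1$ and $n_2$ depends on $L$. Let $B_0$ be the maximum of this number, $L_0$ and $4$. We take $b=\lfloor m_0/B_0\rfloor$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let the constant in \eqref{eq:cond} be large. Then $n$, $m/n$ and $m_0\ge n^{1-1/K}$ are large, and $B_0\le L\le2B_0n/m_0$. Proposition~\ref{prop:clean} holds with probability $0.95$.

Call an iterate \emph{good} if $\|x-x^*\|\le C_0\sigma$. Until the first good iterate, every scale is accurate and every probe succeeds, except with total probability $CL^K(1/n+n/m)\le0.04$. Assume these events, and suppose that no iterate is good. Let
\[
\Psi(x)=\left|\{i\in S:\ |e_i|\le Y_1\|x-x^*\|\}\right|.
\]
Consider a round that starts at $x$ and ends at $x'$, and take $t$ from Proposition~\ref{prop:fit}. We have $t>0$, since otherwise $\textsc{Fit}(x)=x^*$ would be good. Proposition~\ref{prop:contract} and the choice of $n_2$ give
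\[
Y_1\|x'-x^*\|<t\le Y_1\|x-x^*\| .
\]
Hence $\Psi(x')\le\Psi(x)-\theta_1m/2$. This cannot happen $n_1$ times, because $0\le\Psi\le m$. So some iterate is good.

On a fresh batch, the mean square residual of an iterate $x$ is $\|x-x^*\|^2+\sigma^2$ times a normalized chi-square variable with $b$ degrees of freedom. A zero scale therefore implies $x=x^*$ almost surely. In step 3, with probability $0.99$, these variables lie in $[1/2,2]$ for all iterates. The output then satisfies $\|\hat x-x^*\|^2\le4(C_0^2+1)\sigma^2$.
\end{proof}

\begin{remark}
Let $\alpha>1/2$ and $h=\lceil\alpha m\rceil$. Then, with high probability, any $\hat x$ as in Theorem~\ref{thm:main} solves \eqref{eq:lts} within a factor that depends only on $\alpha$. Its objective value is at most $Cm\sigma^2$ by Proposition~\ref{prop:clean}(a). Conversely, every set of $h$ observations contains at least $(2\alpha-1)m$ untouched ones. The slab argument of Proposition~\ref{prop:clean}(b), applied to $(a_i,\varepsilon_i)\in\R^{n+1}$, shows that their squared residuals sum to at least $cm\sigma^2$ at every $x$.
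\end{remark}

\section{Lower bounds}\label{sec:lower}

A statistical query algorithm \cite{Kearns} accesses the law $\mathcal P$ of the unreliable observations through an oracle. For a query $F:\R^{n+1}\to[-1,1]$, the oracle returns $\E_{\mathcal P}F$ up to an additive \emph{tolerance}. Tolerance $m^{-1/2}$ corresponds to sample size $m$. We also give the algorithm the entire reliable sample and unlimited computation. In this section, constants may depend on $\alpha$, $\sigma$ and $\epsilon$.

\begin{theorem}\label{thm:sq}
Fix $\alpha\in(0,2/3]$, $\sigma\in(0,1)$ and $\epsilon>0$, and let
\[
j=\max\{1,\ \lfloor1/(9\alpha^2)\rfloor-1\},\qquad\sqrt n\le m_0\le n/4 .
\]
Let $x^*=\sqrt{1-\sigma^2}\,v$ with $v$ uniform on the unit sphere. There is an adversary that produces independent, identically distributed observations and leaves at least $\alpha m$ untouched with probability $1-e^{-cm}$, for which the following holds. Every algorithm that makes at most $\exp(n^c)$ queries of tolerance
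\[
n^{-1/2+\epsilon}(m_0/n)^j
\]
has, for some valid oracle, error $\|\hat x-x^*\|\ge\|x^*\|/2$ with probability $1-o(1)$.

If the adversary is allowed to see the reliable sample, the same holds with tolerance $n^{-(j+1)/2+\epsilon}$.
\end{theorem}

\begin{proof}
Let $g\sim N(0,1)$, let $H_l$ be the orthonormal Hermite polynomials, and put $\mathcal K(y)=\sum_{l\le j}H_l(y)^2$. We use Mehler's formula
\begin{equation}\label{eq:mehler}
\sum_{l\ge0}t^lH_l(y)^2=(1-t^2)^{-1/2}e^{ty^2/(1+t)},\qquad0\le t<1 .
\end{equation}

\paragraph{Hiding an atom}
Suppose $H_j(y)\ne0$. There is a finitely supported law $\mu_y$ that matches the Gaussian moments up to order $2j$ and has mass $1/\mathcal K(y)$ at $y$. This is classical \cite{Akhiezer}; see \cite{XLi} for a recent use in robust learning.

To construct it, take the symmetric tridiagonal matrix indexed by $0,\dots,j$ with off-diagonal entries $\sqrt1,\dots,\sqrt j$. Let its diagonal be zero, except for the last entry $\sqrt{j+1}\,H_{j+1}(y)/H_j(y)$. Let $\mu_y$ be its spectral measure at coordinate $0$. The Hermite recurrence shows that $(H_0(y),\dots,H_j(y))$ is an eigenvector with eigenvalue $y$, which gives the mass. Closed walks from $0$ of length at most $2j$ do not use the last diagonal entry, which gives the moments.

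\paragraph{The adversary}
There is $t_0$ with $\Pr(|g|\le t_0)>\alpha$ and $\E[\mathcal K(g)1\{|g|\le t_0\}]\le1$. For $j=1$ take $t_0=1$; the two quantities are $0.682\ldots$ and $0.881\ldots$. For $j>1$, formula \eqref{eq:mehler} with $t=j/(j+1)$ gives $\mathcal K(y)\le e\sqrt{j+1}\,e^{y^2/2}$. Then $t_0=\sqrt{2\pi}/(2e\sqrt{j+1})$ satisfies the second condition, and $\Pr(|g|\le t_0)>1/(3\sqrt{j+1})\ge\alpha$.

Choose a compact set $\mathcal Y\subseteq[-t_0,t_0]$ that avoids the zeros of $H_j$ and has $\Pr(g\in\mathcal Y)>\alpha$. The laws $\mu_y$ with $y\in\mathcal Y$ have uniformly bounded supports. Put $\varrho=\sqrt{1-\sigma^2}$, and define a law $\mathcal P_v$ as follows.
\begin{itemize}
\item On $\mathcal Y$, the response $y$ has density $\mathcal K$ relative to $N(0,1)$. Its remaining mass is at $t_0+1$.
\item Given $y$, draw $X\sim\mu_y$ if $y\in\mathcal Y$, and $X\sim N(0,1)$ otherwise.
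\item Draw $v^\top a\sim N(\varrho X,\sigma^2)$, and let $a$ be independently standard Gaussian on $v^\perp$.
\end{itemize}
A clean observation has $y\sim N(0,1)$ and, given $y$, $v^\top a\sim N(\varrho y,\sigma^2)$. So $\mathcal P_v$ dominates the clean law restricted to $\{y\in\mathcal Y\}$. The adversary keeps the observations with $y\in\mathcal Y$ and redraws the others from the normalized remainder. The result is a sample from $\mathcal P_v$.

\paragraph{Expanding a query}
Under $\mathcal P_v$ we have $\E[H_l(v^\top a)\mid y]=\varrho^l\,\E[H_l(X)\mid y]$. This vanishes for $1\le l\le2j$. It is at most $C\varrho^{l/2}$ in absolute value, by \eqref{eq:mehler} with $t=\varrho$. The Hermite coefficient tensors of a query $F(\cdot,y)$ have Frobenius norm at most one. Therefore
\[
\bar F(v):=\E_{\mathcal P_v}F=F_0+\sum_{l>2j}A_l\cdot v^{\otimes l},\qquad\|A_l\|_F\le C\varrho^{l/2},
\]
where $F_0$ and the symmetric tensors $A_l$ do not depend on $v$.

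\paragraph{Conditioning on the reliable sample}
Let $V$ be the span of the reliable features, and let $u$ be the projection of $v$ onto $V$. Condition on the reliable sample and on $u$. Then $v=u+\sqrt{1-\|u\|^2}\,\xi$, with $\xi$ uniform on the unit sphere of $V^\perp$. With probability $1-o(1)$ we have $\|u\|^2\le2m_0/n\le1/2$, which we now assume.

Let $\tilde v$ be a conditionally independent copy of $v$, and let $p$ be even. View $A_l$ as an $n\times n^{l-1}$ matrix. By Cauchy--Schwarz,
\[
\E\|A_lv^{\otimes(l-1)}\|^p=(A_l^\top A_l)^{\otimes p/2}\cdot\E v^{\otimes(l-1)p}\le\|A_l\|_F^p\left(\E(v^\top\tilde v)^{(l-1)p}\right)^{1/2}.
\]
We have $l-1\ge2j$ and $|v^\top\tilde v|\le1$. Also $\|v^\top\tilde v\|_{L^{2jp}}\le\|u\|^2+C\sqrt{p/n}$. Summing over $l$, the $L^p$ norm of $\|\nabla\bar F\|$ is at most $C(\|u\|^2+\sqrt{p/n})^j$.

On a unit sphere of dimension at least $n/2$, a smooth function deviates from its mean, in $L^p$, by at most $C\sqrt{p/n}$ times the $L^p$ norm of its gradient. This follows from the logarithmic Sobolev inequality \cite{AS}. Hence
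\begin{equation}\label{eq:conc}
\|\bar F-\E\bar F\|_{L^p}\le C\sqrt{p/n}\left(\|u\|^2+\sqrt{p/n}\right)^j .
\end{equation}
Take $p$ of order $n^{\epsilon/(j+1)}$. Since $m_0\ge\sqrt n$, the right side is at most $Cn^{-1/2+\epsilon/2}(m_0/n)^j$. By Markov's inequality, for large $n$ the conditional mean $\E\bar F$ is a valid answer except with probability $e^{-p}$.

\paragraph{The oracle}
Let the oracle return $\E\bar F$ whenever this is valid, and fix the random bits of the algorithm. The run in which every answer is $\E\bar F$ does not depend on $\xi$. By a union bound over its queries, the actual run coincides with it with probability $1-o(1)$. Its output is a fixed vector, to which $\xi$ is nearly orthogonal with high probability. The error is then at least $(1-o(1))\varrho\sqrt{1-\|u\|^2}\ge\varrho/2$.

\paragraph{A visible reliable sample}
An adversary who knows $V$ also knows $u$. The residual $y-\varrho u^\top a$, scaled to unit variance, follows the clean model with direction $\xi$ and a coefficient $\varrho'\le\varrho$. The adversary applies the construction to this residual. The argument then runs with $\xi$ in place of $v$, and \eqref{eq:conc} holds without the term $\|u\|^2$. This gives the second tolerance.
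\end{proof}

\begin{remark}
Let $\alpha\le2/3$, $m=n^{1+\beta}$ with $0<\beta<1$, and $m_0=n^{1-\gamma}$. Let $\sigma$ be a small enough constant, so that the guarantee of Theorem~\ref{thm:main} is below $\|x^*\|/2$. That theorem applies for large $n$ if $\gamma<\beta/K$. If $\gamma>\beta/(2j)$, Theorem~\ref{thm:sq} rules out statistical query algorithms with tolerance $m^{-1/2}$ and polynomially many queries. (For $\gamma>1/2$, use that additional reliable data can only help.) Both thresholds are $\Theta(\alpha^2\beta)$.
\end{remark}

\section{Conclusions}\label{sec:concl}

For regression with standard Gaussian features, a hidden reliable sample of size $\delta n$ makes any fixed fraction of adversarial outliers tractable at linear sample size. Smaller reliable samples can be offset by more unreliable data, at a rate polynomial in $n/m_0$, within the range \eqref{eq:cond}. Three questions remain open: the exact exponent of this trade-off, its form for $m_0$ below $n^{1-1/K}$, and the case of features with unknown covariance.

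\end{document}
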